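# Which mappings are W-mappings of projections with a common point?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study W-mappings generated by metric projections onto closed convex sets with a common point, with weights bounded away from 1. In every Hilbert space, their difference quotients along rays from a common point have uniformly bounded $q$-variation for some finite $q$. Conversely, take a contraction of a Euclidean ball that fixes the centre and has a scale-invariant bound on its radial second derivative. It is the restriction of such a W-mapping on a larger Hilbert space if and only if it has this variation property. As an application, in $\mathbb R^d$ and under an error bound, a randomized method using the W-mapping and its Jacobian approaches a common point with expected error $O((M/n)^{cn})$ after $n$ steps. No smoothness of the sets is assumed.

## 1. Introduction

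Let $H$ be a real Hilbert space, and let $P_C$ be the metric projection onto a nonempty closed convex set $C\subset H$. A mapping $T$ is *nonexpansive* if its Lipschitz constant is at most 1, and a *contraction* if that constant is less than 1. Its fixed point set is $F(T)$. Given nonexpansive mappings $T_i:H\to H$ and weights $\xi_i\in[0,1]$, put

$$U_{n,n+1}=I,\qquad U_{n,k}=\xi_kT_kU_{n,k+1}+(1-\xi_k)I,\qquad W_n=U_{n,1}. \tag{1.1}$$

The usual hypotheses are

$$\bigcap_iF(T_i)\neq\emptyset,\qquad 0<\xi_i\le b<1. \tag{1.2}$$

Under (1.2), Shimoji and Takahashi [1] proved that $W_n$ converges to a mapping $W$ whose fixed points are the common fixed points of the $T_i$. Ceng and Yao [2] combined the finite version of this construction with resolvents of mixed equilibrium problems. Yao, Liou and Yao [3] then proved strong convergence of an algorithm built from $W_n$, such a resolvent, a contraction and two variational inequality steps. These theorems treat the $T_i$ as arbitrary nonexpansive mappings and give no rate.

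The basic case is convex feasibility, where $T_i=P_{C_i}$. If (1.2) holds, we then call $W$ a *W-mapping of projections*. Two questions arise. Can the other operators in [3], such as contractions and resolvents, themselves be built from projections under (1.2)? If not, what distinguishes $W$, and can an algorithm exploit it?

Earlier results point in both directions. Zarantonello [4] showed that $P_C$ is directionally differentiable at the points of $C$. On the other hand, products of orthogonal projections form a large class of linear operators [5]. Recently, Goujon [6] proved that compositions of affine nonexpansive mappings and projections onto orthants approximate every nonexpansive mapping between Euclidean spaces on compact sets. Murari, Furuya and Schönlieb [7] obtained related density theorems. These last two works concern approximation and impose no common point.

In this paper we study exact representation under (1.2). Place a common point at the origin. For a mapping $S$ with $S0=0$ and a unit vector $\theta$, write

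$$S_\theta(t)=S(t\theta)/t,\qquad t>0. \tag{1.3}$$

We prove the following.

* The paths $W_\theta$ have bounded $q$-variation, with $q$ and the bound depending only on $b$. For finitely many factors, every $q>2$ works (Theorem 3.1).
* This is the only obstruction for contractions of a Euclidean ball that fix the centre and satisfy the radial regularity condition (3.10), provided the space may be enlarged (Theorem 3.3). The contraction coefficient may be arbitrarily close to 1.
* In $\mathbb R^d$, under an error bound, a randomized Newton-type method converges superlinearly at a rate that is uniform over the sets (Theorem 4.2).

Superlinear methods were given by Pang [8] for finite intersections and by Charisopoulos and Davis [9] for sharp semismooth problems. Our rate requires no modulus of semismoothness and allows infinitely many sets.

Several tools are borrowed. The variation estimate uses chaining of Rademacher–Menshov type, and its range $q>2$ parallels Lépingle's martingale inequality [10]. Lemma 2.3 combines Alexander's device of doubling the space [11] with the familiar slow rotation by many projections (see, e.g., [12]). We also use the bisection rule for search trees [13] and, following [9], a bundle of linearizations.

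## 2. Preliminaries

For $x\in H$ and $y\in C$,

$$\langle x-P_Cx,\,y-P_Cx\rangle\le0,\qquad \|x-y\|^2\ge\|x-P_Cx\|^2+\|y-P_Cx\|^2. \tag{2.1}$$

The first inequality characterizes $P_Cx$. Moreover, $P_C$ is firmly nonexpansive, $P_{tC}(tx)=tP_Cx$ for $t>0$, and $\nabla d(\cdot,C)^2=2(I-P_C)$. The letters $M$ and $c$ denote positive constants that may change from line to line.

**Lemma 2.1** (see [1]). *Under (1.2), the limits $U_kx=\lim_nU_{n,k}x$ exist, and $W=U_1$ satisfies $F(W)=\bigcap_iF(T_i)$.*

Thus $U_k=\xi_kT_kU_{k+1}+(1-\xi_k)I$. If $0$ is a common fixed point, then

$$\|Wx-W_nx\|\le b^n\|U_{n+1}x-x\|\le 2b^n\|x\|. \tag{2.2}$$

For a path $u$ defined on an interval, its *$q$-variation* is

$$V_q(u)=\sup_{t_0<\dots<t_m}\Big(\sum_j\|u(t_j)-u(t_{j-1})\|^q\Big)^{1/q}.$$

Let $N(u,\delta)$ be the least size of a partition into intervals on each of which $u$ has oscillation at most $\delta$. Fewer than $N(u,\delta)$ of the increments above exceed $\delta$. So if $u$ is bounded and $N(u,\delta)\le M\delta^{-r}$ for $\delta\le1$, then $V_q(u)$ is bounded for every $q>r$. Conversely, greedy subdivision gives $N(u,\delta)\le1+(2V_q(u)/\delta)^q$ for continuous $u$ on $(0,1]$.

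We write $u\in\mathcal N_r(L)$ if $\|u\|\le L$ everywhere and $N(u,\delta)\le(L/\delta)^r$ for $0<\delta\le L$.

**Lemma 2.2.** *For each $r>2$ there is $c_r\ge1$ with the following property. If $0\in C$ and $u:(0,\infty)\to H$ belongs to $\mathcal N_r(L)$, then $v(t)=P_{C/t}u(t)$ belongs to $\mathcal N_r(c_rL)$.*

*Proof.* By scaling, take $L=1$. The sets $C/t$ decrease as $t$ increases. For $s<t$, (2.1) gives

$$h(z):=d(z,C/t)^2-d(z,C/s)^2\ge\|P_{C/t}z-P_{C/s}z\|^2=\tfrac14\|\nabla h(z)\|^2. \tag{2.3}$$

Hence $\sqrt h$ is 1-Lipschitz. For an interval $J$, let $g(J,z)^2$ be the oscillation on $J$ of the nondecreasing function $t\mapsto d(z,C/t)^2$. Then $g(J,\cdot)$ is 1-Lipschitz, $g(\cdot,z)^2$ is superadditive, and $g(J,z)\le\|z\|$.

Let $\mathcal P_k$ be the common refinement of optimal partitions for $u$ at $\delta=1,\frac12,\dots,2^{-k}$. It has at most $2^{rk+1}$ intervals. Choose $z_J\in u(J)$ and put

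$$G_k=\Big(\sum_{J\in\mathcal P_k}g(J,z_J)^2\Big)^{1/2}.$$

Then $G_0\le1$. In $G_{k+1}$, replace each $z_J$ by the point chosen for the parent interval. Minkowski's inequality and superadditivity give

$$G_{k+1}\le G_k+2^{-k}|\mathcal P_{k+1}|^{1/2}.$$

Since $r>2$, it follows that $G_k\le M2^{k(r/2-1)}$.

Cut each $J\in\mathcal P_k$ into at most $1+4^kg(J,z_J)^2$ intervals on which $d(z_J,C/t)^2$ varies by at most $4^{-k}$. By (2.3), $v$ has oscillation at most $3\cdot2^{-k}$ on each of them. Therefore

$$N(v,3\cdot2^{-k})\le|\mathcal P_k|+4^kG_k^2\le M2^{rk}.$$

Also $\|v\|\le1$, and the lemma follows. ∎

We next prepare the exact constructions. Let $B$ be the closed unit ball of a separable Hilbert space $E$. Fix a nonseparable Hilbert space $\mathcal H$, which serves only to provide room.

For continuous $F,G:B\to\mathcal H$, write $F\to G$ if the following holds. For every $\lambda\in(0,1)$, there is a finite product $\Pi$ of projections onto separable closed convex sets containing $0$ such that $\Pi F=\lambda G$.

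For $x,y\in B$ and $\sigma,\tau\ge0$, put

$$\Delta F=\sigma F(x)-\tau F(y).$$

Write $F\succeq G$ if $\|\Delta G\|\le\|\Delta F\|$ for all such $x,y,\sigma,\tau$. Tuples denote orthogonal sums. Other separable target spaces are embedded in $\mathcal H$ by linear isometries. By (i) and (ii) below, the choice of embedding does not matter.

**Lemma 2.3.**

(i) *The relation $\to$ is transitive, and $F\to G$ implies $cF\to cG$ for $c>0$.*

(ii) *If $F\succeq G$, then $F\to G$.*

(iii) *If $f:B\to[0,\infty)$ and $r\ge0$, then $f\to(\min\{f,r\},(f-r)_+)$.*

(iv) *If $F_i\to G_i$ for finitely many $i$, then $(F_i)_i\to(G_i)_i$. The same holds for countable orthogonal sums if, for each $\lambda$, the numbers of factors are bounded.*

(v) *If $F\to G_1$ and $F\to G_2$, then $F\to(1-\mu)G_1+\mu G_2$ for $0\le\mu\le1$.*

*In (ii) and (iii), the number of factors depends only on $\lambda$.*

*Proof.* Part (i) follows by rescaling the sets. For $m\ge2$, put

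$$\varphi_j=\frac{j\pi}{2m},\qquad \zeta=\cos\frac{\pi}{2m}, \tag{2.4}$$

and note that $\zeta^m$ tends to 1 as $m$ increases.

For (ii), passing through an isometric copy of $G$ lets us assume that $F$ and $G$ have orthogonal ranges. Put $k(x,y)=\langle Fx,Fy\rangle-\langle Gx,Gy\rangle$. The hypothesis gives $k(x,x)\ge0$ and $k(x,y)\le\sqrt{k(x,x)k(y,y)}$. Set

$$\Psi_j=\zeta^j(\cos\varphi_j\,F+\sin\varphi_j\,G).$$

Since $\Psi_{j-1}-\Psi_j=\zeta^{j-1}\sin\varphi_1\,(\sin\varphi_j\,F-\cos\varphi_j\,G)$, there is $c_j\ge0$ with

$$\langle\Psi_{j-1}x-\Psi_jx,\Psi_jy\rangle=c_jk(x,y).$$

Let $e$ be a unit vector orthogonal to both ranges, and put $\widehat\Psi_jy=\Psi_jy+\sqrt{c_jk(y,y)}\,e$. Then

$$\langle\Psi_{j-1}x-\widehat\Psi_jx,\widehat\Psi_jy\rangle\le0,$$

with equality for $y=x$. So projection onto the closed convex cone generated by $\widehat\Psi_j(B)$ sends $\Psi_{j-1}x$ to $\widehat\Psi_jx$. An orthogonal projection then removes the $e$-component. In this way $2m$ projections take $F$ to $\zeta^mG$. Choose $m$ with $\zeta^m\ge\lambda$, and apply this to $\lambda\zeta^{-m}G$.

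For (iii), project $(f,0)\in\mathbb R^2$ successively onto the half-planes

$$\{(v_1,v_2):(v_1-r)\sin\varphi_j\le v_2\cos\varphi_j\},\qquad j=1,\dots,m.$$

They contain $0$, and the result is $(\min\{f,r\},\zeta^m(f-r)_+)$. Now apply (ii).

For (iv), place the constructions in mutually orthogonal subspaces and take products of the sets. Projections onto these products act coordinatewise. Finally, (v) follows from

$$F\succeq(\sqrt{1-\mu}\,F,\sqrt\mu\,F)\to(\sqrt{1-\mu}\,G_1,\sqrt\mu\,G_2)\succeq(1-\mu)G_1+\mu G_2.\qquad∎$$

## 3. Variation inequalities and representation theorems

A dot denotes $t\,d/dt$, and $J_n=[2^{-n},2^{1-n}]$. If $S$ is differentiable at $x=t\theta$, then

$$\dot S_\theta(t)=\frac{S'(x)x-Sx}{\|x\|}.$$

This is the relative error of the linearization used in Newton's method. For a Lipschitz mapping $S$ and a given subspace $E$, define

$$e_n(S)^2=\sup_{\theta\in E,\ \|\theta\|=1}\int_{J_n}\|\dot S_\theta(t)\|^2\,\frac{dt}t.$$

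**Theorem 3.1.** *Let $T_i=P_{C_i}$, where the $C_i$ are closed convex subsets of a real Hilbert space and all contain $0$.*

(a) *For arbitrary weights in $[0,1]$ and every $q>2$, we have $\sup_\theta V_q((W_n)_\theta)\le M(n,q)$. This includes every product of $n$ of the projections.*

(b) *If $0<\xi_i\le b<1$, there are finite $q$ and $M$, depending only on $b$, such that $\sup_\theta V_q(W_\theta)\le M$.*

(c) *If also $\dim E=d<\infty$, there are finite $q\ge1$ and $M$, depending only on $b$ and $d$, such that $\sum_{n\in\mathbb Z}e_n(W)^q\le M$.*

*Proof.* We proceed in three steps.

*Step 1 (variation along rays).* The constant path $\theta$ belongs to $\mathcal N_r(1)$. Convex combinations with it preserve $\mathcal N_r(L)$ for $L\ge1$. Lemma 2.2 therefore gives $(W_n)_\theta\in\mathcal N_r(c_r^n)$. Taking $2<r<q$ proves (a).

For $0<\delta\le1$, choose the least $n$ with $4b^n\le\delta/2$. By (2.2),

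$$N(W_\theta,\delta)\le(2c_3^n/\delta)^3\le M\delta^{-q_0}, \tag{3.1}$$

where $M$ and $q_0$ depend only on $b$. This proves (b). The same bound holds for every $u_k=(U_k)_\theta$.

*Step 2 (an energy inequality).* Put $v=P_{C_k/t}u_{k+1}$, $w=u_{k+1}-v$ and $h=\langle v,w\rangle$. Then $u_k=\xi_kv+(1-\xi_k)\theta$ and $\|w\|\le1$. Both $0$ and $2v(2t)$ belong to $C_k/t$, so (2.1) gives

$$0\le h(t)\le2\|v(t)-v(2t)\|.$$

Firm nonexpansiveness gives $\langle v+\dot v,w+\dot w\rangle\ge0$ almost everywhere. Hence

$$\|\dot v\|^2\le\|\dot u_{k+1}\|^2+2(h+\dot h).$$

Integrating and multiplying by $\xi_k^2$, we obtain

$$\int_{J_n}\|\dot u_k\|^2\frac{dt}t\le b^2\int_{J_n}\|\dot u_{k+1}\|^2\frac{dt}t+8\sup_{t\in J_n}\|u_k(t)-u_k(2t)\|. \tag{3.2}$$

*Step 3 (counting exceptional scales).* Let $0<\delta<1$, and let $m$ be least with $b^{2m}\le\delta$. Take a $\delta$-net of at most $(3/\delta)^d$ points in the unit sphere of $E$. Call $n$ exceptional if, for some $\theta$ in the net and some $k\le m$, the oscillation of $u_k$ on $J_n\cup J_{n-1}$ exceeds $\delta$. By (3.1), there are at most $3m(3/\delta)^dM\delta^{-q_0}$ exceptional indices.

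The paths $u_k$ are 1-Lipschitz in $\theta$, and $\|\dot u_k\|\le2$. For every other $n$, iterating (3.2) thus gives

$$e_n(W)^2\le4\delta+\frac{24\delta}{1-b^2}.$$

So the number of $n$ with $e_n(W)>\varepsilon$ is bounded by a polynomial in $1/\varepsilon$. Since $e_n(W)\le2$, this proves (c). ∎

For the converse, put $\kappa_n(t)=\min\{1,2^{-n}/t\}$ for $n\ge1$.

**Theorem 3.2.** *Let $B$ be the closed unit ball of a separable Hilbert space $E$, and let $T:B\to E$ be a contraction with $T0=0$. Suppose that a nonnegative sequence $\omega\in\ell^q$, $1\le q<\infty$, satisfies*

$$\|T_\theta(t)-T_\theta(s)\|\le\sup_{n\ge1}\omega_n|\kappa_n(t)-\kappa_n(s)| \tag{3.3}$$

*for all unit vectors $\theta$ and all $s,t\in(0,1]$.*

(a) *If $q=2$, then $T$ is the restriction of a finite product of projections onto closed convex sets containing $0$ in a Hilbert space $H\supset E$.*

(b) *For every $q$, $T$ is the restriction of a W-mapping of projections in a Hilbert space $H\supset E$. The sets and weights can be taken eventually periodic.*

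*Proof.* Choose $w_n>0$ with $\sum w_n^q=1$ such that $\omega_n/w_n$ tends to $0$. Call a Lipschitz path $Z:[0,1]\to\mathcal H$ with $Z(0)=0$ a *clock* if $z(t)=Z(t)/t$ satisfies

$$\|z(t)-z(s)\|\ge c\,w_n|\kappa_n(t)-\kappa_n(s)|\quad\text{for all }n,s,t. \tag{3.4}$$

We also write $Z$ for the mapping $x\mapsto Z(\|x\|)$.

Let $\alpha$ be the Lipschitz constant of $T$. Steps 1–3 show that, for every clock, every $a>\alpha$ and every $\varepsilon>0$,

$$F:=(aI,\varepsilon Z)\to T. \tag{3.5}$$

The remaining steps produce clocks by projections.

*Step 1 ($F$ dominates $T$ near the origin).* Write $x=t\theta$, $y=s\theta'$, $A=\sigma t$ and $A'=\tau s$. By symmetry, assume $A'\le A$. Since $z$ is bounded,

$$A-A'\le\|\Delta I\|\le\|\Delta F\|/a,\qquad A'\varrho\le M\|\Delta F\|, \tag{3.6}$$

where $\varrho=\|\theta-\theta'\|+\|z(t)-z(s)\|$.

Suppose that $s,t\le2^{-N}$ and $A'>0$, and put $t'=tA'/A$. Then

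$$\|\Delta T\|\le\frac At\|T(t\theta)-T(t'\theta')\|+A'\|T_{\theta'}(t')-T_{\theta'}(t)\|+A'\|T_{\theta'}(t)-T_{\theta'}(s)\|.$$

Only indices $n>N$ contribute to (3.3), and $|\kappa_n(t')-\kappa_n(t)|\le1-A'/A$. Hence

$$\|\Delta T\|\le\Big(\frac\alpha a+\frac1a\sup_{n>N}\omega_n+M\sup_{n>N}\frac{\omega_n}{w_n}\Big)\|\Delta F\|.$$

This is immediate if $A'=0$. Fix $N$ so that the bracket is at most 1.

*Step 2 (an inequality on the whole ball).* The function $g=(\|F\|^2-\|T\|^2)^{1/2}$ is comparable to $\|x\|$. For a small $r>0$, define

$$\nu=\min\{g,r\},\qquad \psi=\frac{g^2}\nu-\frac\nu2,\qquad\psi(0)=0.$$

Then $\nu=\min\{2\psi,r\}$. We claim that

$$Q(\sigma,\tau):=\|\Delta F\|^2-\|\Delta T\|^2\ge\Delta\nu\,\Delta\psi. \tag{3.7}$$

We may assume $x,y\ne0$. Expansion gives

$$Q(\sigma,\tau)-\Delta\nu\,\Delta\psi=\tfrac12(\Delta\nu)^2+\sigma\tau\,\nu(x)\nu(y)\,Q\Big(\frac1{\nu(x)},\frac1{\nu(y)}\Big).$$

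It suffices to show that the last value of $Q$ is nonnegative.

If $g(x),g(y)\ge r$, this follows from $\alpha<a$. Otherwise, say $g(x)<r$. For small $r$ this forces $\|x\|\le2^{-N}$. If also $\|y\|\le2^{-N}$, Step 1 applies. If $\|y\|>2^{-N}$, then

$$\frac{\|Fy\|-\|Ty\|}{\nu(y)}\ge\frac{(a-\alpha)2^{-N}}r,$$

whereas $(\|Fx\|+\|Tx\|)/\nu(x)$ is bounded independently of $r$. For small $r$, the triangle inequality settles this case. Fix such an $r$.

*Step 3 (proof of (3.5)).* By (3.3) and (3.4), $F(x)/t$ and $T(x)/t$ are bounded and Lipschitz with respect to $\varrho$. So is $g(x)/t$, because it is bounded below. For a fixed, sufficiently large $n$,

$$\chi:=\max\{g,r\}=\max\Big\{r,\ \frac gt\cdot\frac{2^{-n}}{\kappa_n(t)}\Big\},\qquad \frac\psi t=\frac gt\Big(\frac\chi r-\frac r{2\chi}\Big).$$

Since $\kappa_n\ge2^{-n}$, the function $\psi/t$ is also bounded and $\varrho$-Lipschitz. By (3.6), $|\Delta\psi|\le M\|\Delta F\|$. Given $\beta\in(0,1)$, we can therefore choose $\eta>0$ with $F\succeq\beta(F,\eta\psi)$.

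Choose $m$ so large that $h=1/(2m\eta^2)\le1/2$, and put

$$\Phi_j=\big(\sqrt{1-j/m}\,F,\ \sqrt{j/m}\,T\big),\qquad 0\le j\le m.$$

Lemma 2.3 gives

$$\psi\to(1-2h)\psi+2h(\psi-r/2)_+=\psi-h\nu.$$

Consequently,

$$(\Phi_j,\eta\psi)\to(\Phi_j,\eta(\psi-h\nu))\succeq(\Phi_{j+1},\eta\psi).$$

The second relation holds because the difference of the squared norms is

$$\frac{Q-\Delta\nu\,\Delta\psi}m+\eta^2h^2(\Delta\nu)^2,$$

which is nonnegative by (3.7). Thus $(F,\eta\psi)\to T$, and so $F\to\beta T$. As $\beta<1$ was arbitrary, (3.5) follows.

*Step 4 (proof of (a)).* When $q=2$, the path $Z(t)=(w_n\min\{t,2^{-n}\})_n$ is a clock. Choose $a,\lambda\in(0,1)$ with $\alpha<\lambda a$, and put $\varepsilon=\sqrt{1-a^2}$. By Lemma 2.3 and by (3.5) for $T/\lambda$,

$$I\succeq\big(aI,(\varepsilon w_n\|\cdot\|)_n\big)\to(aI,\varepsilon Z)\to T/\lambda.$$

Hence some finite product equals $T$ on $B$.

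*Step 5 (a clock that reproduces itself).* Divide $[0,1)$ into consecutive half-open intervals of lengths $w_1^q,w_2^q,\dots$. Let $D(n)$ be the least $i\ge1$ such that the $n$th interval meets $2^{-i}\mathbb Z\cap(0,1)$. Then $2^{-D(n)}\ge w_n^q/2$. Between two indices with the same value of $D$ lies an index with a smaller value, because an even multiple of $2^{-i}$ separates any two odd multiples.

For $i\ge0$, let $\mathcal I_i$ be the finite partition of $[0,1]$ by the points $2^{-n}$ with $D(n)\le i$. By the preceding observation, passing from $\mathcal I_i$ to $\mathcal I_{i+1}$ cuts each interval at most once. Put

$$Y_i(t)=\big(|[0,t]\cap J|\big)_{J\in\mathcal I_i},\qquad\rho=2^{-1/q},\qquad Z=(\rho^iY_i)_{i\ge0}.$$

Each $Y_i$ is 1-Lipschitz, so $Z$ is Lipschitz.

To verify (3.4), let $s<t$ and $v=Y_i(t)/t-Y_i(s)/s$. The entries of $v$ for $J\subset[0,s]$ are proportional to $|J|$, and so are those for $J\subset[s,t]$. At most two other entries are nonzero. Each $J$ has length at least half its right endpoint, so any collection of these intervals has total length at most twice that of its longest member. Hence $\|v\|_1\le6\|v\|_\infty$.

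For $i=D(n)$, the entries with $J\subset[0,2^{-n}]$ sum to $\kappa_n(t)-\kappa_n(s)$. Since $\rho^{D(n)}\ge\rho w_n$, the path $Z$ is a clock.

Now regard $Y_i$ as a function of $\|x\|$. Lemma 2.3(iii), (iv) gives $Y_i\to Y_{i+1}$, with a number of factors independent of $i$. Also $I\succeq\|\cdot\|=Y_0$. Therefore

$$(I,\rho Z)\to Z. \tag{3.8}$$

The gain of $1/\rho$ in (3.8) will compensate for the averaging in (1.1).

*Step 6 (proof of (b)).* Let $H=E\oplus\mathcal H$. Let $Y\subset\mathcal H$ be the closed span of the range of $Z$. Let $x\mapsto x'$ be a linear isometry of $E$ onto a subspace $E'\subset\mathcal H$ orthogonal to $Y$.

For fixed $x\in B$, a *stage* with set $C$ and weight $\xi$ is the map $v\mapsto\xi P_Cv+(1-\xi)x$. We list stages in the order in which they act. Suppose that $l$ projections in $\mathcal H$ take $F_1$ to $F_2$. After rescaling their sets, the corresponding stages of weight $\xi$ send every point with $\mathcal H$-component $cF_1x$ to

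$$(1-\xi)x+c\,\xi^lF_2x. \tag{3.9}$$

We first construct the period. Fix $\lambda\in(\rho,1)$. By (3.8), some $l$ projections take $x'+\rho Zx$ to $\lambda Zx$. Define $\xi<1$ by $\xi^{l+1}\lambda=\rho$, and put $\varepsilon=\rho(1-\xi)/2$. Start from

$$Vx=(1-\xi)x+\varepsilon Zx.$$

The stage with set $\{v+v':v\in E\}\oplus Y$ and weight $\xi$ produces the $\mathcal H$-component $(\xi\varepsilon/\rho)(x'+\rho Zx)$. By (3.9), $l$ further stages return to $Vx$. This block of stages is a contraction with fixed point $Vx$. Its periodic repetition thus generates a W-mapping equal to $V$ on $B$.

It remains to pass from $Vx$ to $Tx$ in finitely many stages. In the notation (2.4), choose $m$ with $\zeta^{2m}>\alpha$, and put

$$E_j=\{\cos\varphi_j\,v+\sin\varphi_j\,v':v\in E\}.$$

For small $\delta>0$, consider the following two blocks.

The *opening block* uses the set $Y$ with weight $\delta$, followed by $E_1\oplus Y,\dots,E_m\oplus Y$ with weights $1-\delta$. It sends $Vx$ to a point with $\mathcal H$-component $ax'+\varepsilon'Zx$, where $\varepsilon'>0$.

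The *closing block* uses $E_m,\dots,E_0$ with weights $1-\delta$. It sends any point with $\mathcal H$-component $v'\in E'$ to $a_1v+a_2x$.

As $\delta$ tends to $0$, the scalars $a$ and $a_1$ tend to $\zeta^m$, and $a_2$ tends to $0$. Fix $\delta$ so that $\widetilde T=(T-a_2I)/a_1$ has Lipschitz constant less than $a$. Choose $\mu<1$ so that the same is true of $\widetilde T/\mu$. This mapping satisfies (3.3) with a multiple of $\omega$, so (3.5) gives $(aI,\varepsilon'Z)\to\widetilde T/\mu$.

Take a corresponding product of $l'$ projections with $\lambda'\in(\mu,1)$, and give its stages the weight $(\mu/\lambda')^{1/l'}$. By (3.9), they produce the $\mathcal H$-component $(\widetilde Tx)'$. Inserting them between the opening and closing blocks yields $Tx$.

All sets contain $0$. Only finitely many different weights occur, and all lie in $(0,1)$. Thus (1.2) holds. ∎

**Theorem 3.3.** *Let $B$ be the closed unit ball of $\mathbb R^d$, and let $T:B\to\mathbb R^d$ be a contraction with $T0=0$. Assume that each path $t\mapsto T(t\theta)$ is $C^2$ on $(0,1]$, with*

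$$\sup_{t,\theta}\ t\,\|\partial_t^2T(t\theta)\|<\infty. \tag{3.10}$$

*Then the following are equivalent.*

(i) *$T$ is the restriction of a W-mapping of projections in some Hilbert space containing $\mathbb R^d$.*

(ii) *$\sup_\theta V_q(T_\theta)<\infty$ for some finite $q$.*

*Proof.* If (i) holds, Lemma 2.1 shows that all the sets contain $0$. Then (ii) follows from Theorem 3.1(b).

Assume (ii). Greedy subdivision and a net of the sphere give sets $S_k\subset(0,1]$, $k\ge0$, of at most $M2^{k(q+d)}$ points, such that

$$o(s,t):=\sup_\theta\|T_\theta(t)-T_\theta(s)\|\le2^{-k}\quad\text{whenever }[s,t]\cap S_k=\emptyset.$$

Let $\eta_n$ be the largest $2^{-k}$ for which $S_k$ meets some $J_j$ with $|j-n|\le2$. Put $\eta_n=0$ if there is none. Then $\eta\in\ell^{q+d+1}$. We verify (3.3) with $\omega_n=M\sqrt{\eta_n}$.

If $o(s,t)>0$, there is $k$ such that $o(s,t)\le2^{1-k}$ and $S_k$ meets $[s,t]$, say at a point of $J_j$.

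Suppose first that $t>4s$. Some $n$ with $|n-j|\le1$ satisfies $s\le2^{-n}\le t/2$. Then $\kappa_n(s)-\kappa_n(t)\ge1/2$ and $o(s,t)\le2\eta_n$, as required.

Now let $s<t\le4s$, with $s\in J_n$ and $n\ge1$. On $J^*=[2^{-n},\min\{1,2^{3-n}\}]$, each $T_\theta$ has oscillation at most $2\eta_n$. By (3.10), $\ddot T_\theta=t\partial_t^2T(t\theta)-\dot T_\theta$ is uniformly bounded. Taylor's formula in the variable $\ln t$ gives $\|\dot T_\theta\|\le M\sqrt{\eta_n}$ on $J^*$. Hence

$$o(s,t)\le M\sqrt{\eta_n}\,\frac{t-s}s\le8M\sqrt{\eta_n}\,(\kappa_n(s)-\kappa_n(t)).$$

Theorem 3.2(b) now gives (i). ∎

**Remark 3.4.** Condition (3.10) was used only to bound $\dot T_\theta$. For an arbitrary contraction of $B\subset\mathbb R^d$ fixing $0$, condition (ii) together with $\sum_{n\ge1}e_n(T)^q<\infty$ for some $q$ is necessary for (i). It becomes sufficient if the root mean square in $e_n$ is replaced by the essential supremum. We have not closed this gap for contractions that violate (3.10).

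The following test will be useful. Let $h$ be nondecreasing on $(0,1]$, and suppose that

$$\|T_\theta(t)-T_\theta(s)\|\le h(t)(1-s/t),\qquad s<t. \tag{3.11}$$

If $t/4<2^{-n}\le t/2$, then $\kappa_n(s)-\kappa_n(t)\ge(1-s/t)/4$. So (3.3) holds with $\omega_n=4h(\min\{1,2^{2-n}\})$.

**Corollary 3.5.** *Let $T$ be a contraction of the unit ball of a separable Hilbert space, with $T0=0$. If $T$ has a Hölder continuous derivative near $0$, then it is the restriction of a finite product of projections onto closed convex sets containing $0$ in a larger Hilbert space.*

*Proof.* Inequality (3.11) always holds with $h=2$. Near $0$ it holds with $h(t)=Mt^\gamma$, where $\gamma$ is the Hölder exponent. Apply Theorem 3.2(a). ∎

**Corollary 3.6.** *On the unit ball of $\mathbb R^d$, let*

$$Tx=\big(\tfrac12+c\,h(\|x\|)\sin\ln\|x\|\big)x,\qquad T0=0.$$

*For each $h$ below and all small $c>0$, $T$ is a $C^1$ contraction and the restriction of a proximal mapping. The following statements refer to sets containing $0$ in arbitrary larger Hilbert spaces.*

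(i) *If $h(t)=(1-\ln t)^{-\gamma}$ with $\gamma>1/2$, then $T$ is the restriction of a finite product of projections.*

(ii) *For the same $h$ with $0<\gamma<1/2$, $T$ is the restriction of a W-mapping of projections, but of no $W_n$ generated by projections.*

(iii) *If $h(t)=1/\ln(e-\ln t)$, then $T$ is not the restriction of any W-mapping of projections.*

*Proof.* The derivative of $T$ is continuous, symmetric and close to $I/2$. Extending the radial profile with slope $1/2$ gives a nonexpansive gradient of a convex function, hence a proximal mapping [14].

Inequality (3.11) holds with a multiple of $h$, which gives the positive assertions. Evaluation at $t_k=e^{-\pi(k+1/2)}$ shows that $V_q(T_\theta)=\infty$ whenever $\sum_kh(t_k)^q=\infty$. Theorem 3.1 gives the negative assertions. ∎

Thus the threshold 2 in Theorem 3.1(a) cannot be lowered, and no single exponent in Theorem 3.1(b) serves all $b<1$. A proximal mapping is the resolvent of a mixed equilibrium problem with zero bifunction. So even these resolvents cannot always be built from projections under (1.2).

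## 4. Iterative algorithm and superlinear convergence theorem

Let $W$ be a W-mapping of projections onto sets $C_i\subset\mathbb R^d$. Put $\Gamma=\bigcap_iC_i$ and $R=I-W$. The mapping $R$ is 2-Lipschitz, so its Jacobian $R'$ exists almost everywhere. Let $q$ be the exponent in Theorem 3.1(c), and put $\beta=1/(4q(2d+1))$.

**Algorithm 4.1.** Fix $K\ge1$ and $x_0\in\mathbb R^d$. Given $x_k$, put $r_k=\|Rx_k\|$, and let $D_k$ be the closed ball of radius $4Kr_k$ about $x_k$.

1. For $j=0,\dots,d$, let $z_j$ be the minimizer of $\sum_{i<j}\|L_iz\|^2$ over $D_k$ that is nearest to $x_k$. Draw $y_j$ uniformly from the ball of radius $\|Rz_j\|/8$ about $z_j$, and set
$$L_jz=Ry_j+R'(y_j)(z-y_j).$$
2. Put $\mu_k=\min_j\|Rz_j\|$. If $\mu_k\le r_k(k+1)^{-\beta}/4$, *accept* a best $z_j$ as $x_{k+1}$.
3. Otherwise *reject*, and put $x_{k+1}=\big(\frac{I+W}2\big)^mx_k$, where $m=\lceil64K^2\rceil$.

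If some $x_k$ or $z_j$ is a zero of $R$, the sequence stays at that point.

**Theorem 4.2.** *Assume the error bound*

$$d(x,\Gamma)\le K\|Rx\|\quad\text{whenever }\|x-x_0\|\le6Kr_0.$$

*Then $\{x_n\}$ converges almost surely to a point $p\in\Gamma$, and*

$$\mathbb E\|x_n-p\|\le(M/n)^{cn}\,r_0,\qquad n\ge1.$$

*Here $c>0$ depends only on $b$ and $d$, and $M$ depends only on $b$, $d$ and $K$. Each step uses $O(d+K^2)$ exact evaluations of $W$ and at most $d+1$ of its Jacobian.*

*Proof.* We proceed in four steps.

*Step 1 (convergence).* The mapping $(I+W)/2$ is firmly nonexpansive. Its successive displacements are nonincreasing, and their squares sum to at most $d(x_k,\Gamma)^2$. A rejected step therefore satisfies

$$r_{k+1}\le2Kr_k/\sqrt m\le r_k/4,\qquad\|x_{k+1}-x_k\|\le2Kr_k.$$

Every step satisfies $r_{k+1}\le r_k/4$ and $\|x_{k+1}-x_k\|\le4Kr_k$. By induction, the iterates stay where the error bound holds. They converge to some $p\in\Gamma$, with $\|x_k-p\|\le6Kr_k$. At a rejected step we have $p\in D_k$, because

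$$\|x_k-p\|\le2Kr_k+6Kr_{k+1}\le4Kr_k.$$

*Step 2 (linearization errors are summable).* For $v\in\Gamma$, define

$$\delta(v,r)=r^{-d-1}\int_{\|y-v\|\le10Kr}\|Ry-R'(y)(y-v)\|\,dy,\qquad\delta_k=\inf_{v\in\Gamma\cap D_k}\delta(v,r_k).$$

Translate $v$ to the origin. Polar coordinates give

$$\delta(v,r)\le M\sum_{n:\,2^{-n}\le10Kr}(2^{-n}/r)^{d+1}e_n(W).$$

Since $r_{k+1}\le r_k/4$, Hölder's inequality and Theorem 3.1(c) yield $\sum_k\delta(v,r_k)^q\le M$, uniformly in $v$. Taking $v=p$ on each sample path gives

$$\sum_{k\text{ rejected}}\delta_k^q\le M. \tag{4.1}$$

Although $p$ depends on the future, $\delta_k$ is determined by $x_k$.

*Step 3 (small errors make acceptance likely).* Condition on the past, rescale so that $r_k=1$, and fix $v\in\Gamma\cap D_k$. Outcomes with $\mu_k=0$ contribute nothing below, so assume $\mu_k>0$. Put $\varepsilon=\sum_i\|L_iv\|$.

The sampling radius ensures that $\|L_iz_i\|\ge\|Rz_i\|/2$. Let $\ell_i$ be the component of $L_i$ in the direction of $L_iz_i$. The matrix

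$$\big(\ell_i(z_j)-\ell_i(v)\big)_{0\le i,j\le d}$$

has bounded entries and rank at most $d$, so its determinant vanishes. For $i<j$, the choice of $z_j$ gives $|\ell_i(z_j)|\le\varepsilon$. The matrix therefore differs entrywise by at most $2\varepsilon$ from a triangular matrix with diagonal entries $\|L_iz_i\|$. Hence $\mu_k^{d+1}\le M\varepsilon$, and

$$\mu_k^{2d+1}\le M\sum_i\|Rz_i\|^d\,\|L_iv\|.$$

The conditional density of $y_i$ is at most $M\|Rz_i\|^{-d}$, and $\|y_i-v\|\le10K$. Take expectations and then the infimum over $v$. This gives $\mathbb E[(\mu_k/r_k)^{2d+1}\mid\text{past}]\le M\delta_k$. By Markov's inequality,

$$\mathbb P(\text{step }k\text{ is rejected}\mid\text{past})\le M(k+1)^{1/(4q)}\delta_k. \tag{4.2}$$

*Step 4 (the rate).* Consider the first $n$ steps, with $n$ large. By (4.1), at most $M\sqrt n$ of them are rejected with $\delta_k>n^{-1/(2q)}$. By (4.2) and a union bound, the probability of at least $n/4$ other rejections is at most

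$$2^n\big(Mn^{-1/(4q)}\big)^{n/4}.$$

Outside this event, either $r_n=0$ or at least $n/2$ steps are accepted. In both cases $r_n\le(\lceil n/2\rceil!)^{-\beta}r_0$. We always have $r_n\le r_0$ and $\|x_n-p\|\le6Kr_n$, so the estimate follows for large $n$. Enlarging $M$ covers the remaining values. ∎

## References

[1] K. Shimoji and W. Takahashi, "Strong convergence to common fixed points of infinite nonexpansive mappings and applications," *Taiwanese J. Math.* 5 (2001), 387–404.

[2] L.-C. Ceng and J.-C. Yao, "A hybrid iterative scheme for mixed equilibrium problems and fixed point problems," *J. Comput. Appl. Math.* 214 (2008), 186–201.

[3] Y. Yao, Y.-C. Liou and J.-C. Yao, "A new hybrid iterative algorithm for fixed-point problems, variational inequality problems, and mixed equilibrium problems," *Fixed Point Theory Appl.* (2008), Article ID 417089.

[4] E. H. Zarantonello, "Projections on convex sets in Hilbert space and spectral theory," in *Contributions to Nonlinear Functional Analysis*, Academic Press, 1971, 237–424.

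[5] T. Oikhberg, "Products of orthogonal projections," *Proc. Amer. Math. Soc.* 127 (1999), 3659–3669.

[6] A. Goujon, "Universality of certifiably 1-Lipschitz ReLU networks," arXiv:2611.37762 (2026).

[7] D. Murari, T. Furuya and C.-B. Schönlieb, "Universal approximation by 1-Lipschitz networks: the vector-valued case," arXiv:2612.03560 (2026).

[8] C. H. J. Pang, "Set intersection problems: supporting hyperplanes and quadratic programming," *Math. Program.* 149 (2015), 329–359.

[9] V. Charisopoulos and D. Davis, "A superlinearly convergent subgradient method for sharp semismooth problems," *Math. Oper. Res.* 49 (2024).

[10] D. Lépingle, "La variation d'ordre $p$ des semi-martingales," *Z. Wahrsch. Verw. Gebiete* 36 (1976), 295–316.

[11] R. Alexander, "Lipschitzian mappings and total mean curvature of polyhedral surfaces. I," *Trans. Amer. Math. Soc.* 288 (1985), 661–678.

[12] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Anal.* 57 (2004), 35–61.

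[13] K. Mehlhorn, "Nearly optimal binary search trees," *Acta Inform.* 5 (1975), 287–295.

[14] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France* 93 (1965), 273–299.
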